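# The Price of Universality: A Sharp Discount Threshold for Policy-Conditioned Value Uncertainties in Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal value-function uncertainties (UVU) use one policy-conditioned network to estimate the value uncertainty of many policies. Their infinite-width theory assumes that temporal difference (TD) training is stable. We determine how far this assumption can be removed in a very favorable setting: state-action pairs are one-hot encoded, and every transition is available for every training policy with equal weight. A network trained on any single policy then converges to zero uncertainty. We show that, with $A\ge2$ actions, the policy-conditioned network is guaranteed to do so if and only if the discount satisfies $\gamma\le1/\sqrt A$. Above this threshold, every infinitely wide fully connected network with a non-polynomial Lipschitz activation has a deterministic instance on which UVU errors and ensemble variances grow exponentially in training time. For $\gamma\ge0.96$, they diverge even when the network is trained on *all* deterministic policies of a sufficiently long three-action ring. We also find the exact critical discount of each positive definite kernel over policies when the number of actions is unrestricted. Finally, for models that are linear in a fixed policy embedding, sharing across policies can inflate the converged uncertainty caused by missing data $H$ steps ahead by a factor $A^{H-o(H)}$, which is the largest possible order.

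## 1 Introduction

An agent choosing between policies needs to know which of their values its data determine. Ensembles of value functions provide this information, but at the cost of training many models. Zanger et al. (2025) proposed UVU as a cheaper alternative. A single network is conditioned on a policy encoding and trained by TD learning on rewards derived from a fixed random network. The squared difference between the two networks serves as the uncertainty. At infinite width it matches the variance of an ensemble of universal value functions, for which they give a closed form.

That closed form requires a TD matrix to be positive definite. The authors attribute this requirement to TD learning in general and suggest, informally, that equalizing gradient norms helps to meet it. It is therefore natural to hope for an unconditional theorem when the data are complete, gradient norms are equal, and each policy can be evaluated stably on its own. The same hope underlies the reading of UVU errors as a signal of missing data.

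We show that conditioning on the policy is itself a source of instability, and we measure it exactly. With one-hot state-action inputs and complete, uniformly weighted data, the stability assumption can be dropped when $\gamma^2A\le1$. For every larger discount it cannot be dropped, whatever the depth or the non-polynomial Lipschitz activation (Theorem 1). With four actions the threshold is $1/2$. The counterexamples use no specially designed network features: each policy is encoded by its own action table.

Three further results describe the reach of this effect. Every non-diagonal positive definite kernel over policies fails in some environment at some $\gamma<1$, and two policies can suffice at $\gamma=0.9$ (Theorem 2 and Corollary 1). With a fixed policy embedding, training converges in layered problems, but the resulting uncertainty can be exponentially inflated (Theorem 3). Lastly, the training policies need not be selected adversarially: for $\gamma\ge0.96$, divergence occurs on a ring when all deterministic policies are used (Theorem 4).

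## 2 Preliminaries

We consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A=\{1,\dots,A\}$, transition probabilities $p$ and discount $\gamma\in(0,1)$. A finite set $\mathcal Z$ of encodings indexes policies $\pi(\cdot|s,z)$. We write $y=(s,a)$ and $x=(s,a,z)$, and define

$$
(Pf)(s,a,z)=\sum_{s',a'}p(s'|s,a)\,\pi(a'|s',z)\,f(s',a',z).
$$

An instance is *deterministic* if both the MDP and the policies are. We then write $\tau(s,a)$ for the next state and $\pi_z(s)$ for the chosen action.

The data are *complete* if every triple $(s,a,z)$ has the same weight in the TD loss and successors are averaged under their true distribution. For a deterministic instance, this is the finite dataset that contains every triple once. Data are complete throughout, except in Theorem 3.

### 2.1 Learning Dynamics of UVU

UVU trains an online network $u$ by semi-gradient TD on the rewards $g(x)-\gamma g(x')$, where $g$ is a frozen, independently initialized network of the same architecture. Let $\Theta$ be the neural tangent kernel (NTK) and $\kappa$ the covariance at initialization. In the infinite-width model of Zanger et al. (2025), the error $\epsilon=u-g$ of each head evolves, up to a rescaling of time, as

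$$
\dot\epsilon_t=B\epsilon_t,\qquad B=-\Theta(I-\gamma P),\qquad \epsilon_0\sim\mathcal N(0,2\kappa). \tag{1}
$$

For any rewards, the deviation of a universal $Q$-function from its mean follows the same flow from $\mathcal N(0,\kappa)$. Hence

$$
\sigma_t^2(x):=\mathbb V[Q_t(x)]=\tfrac12\mathbb E[\epsilon_t(x)^2],
$$

and our results apply to UVU and to ensembles alike.

We call a matrix *stable* if all its eigenvalues have negative real part, and *unstable* if one has positive real part. An instance inherits these terms from $B$. On a stable instance, $\sigma_t^2\to0$. If $B$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu>0$ and $\kappa\succ0$, then

$$
\sum_x\sigma_t^2(x)=\operatorname{tr}\big(e^{tB}\kappa e^{tB^\top}\big)\ge\lambda_{\min}(\kappa)\,e^{2t\operatorname{Re}\mu}. \tag{2}
$$

Each head also diverges almost surely, because $\epsilon_0$ almost surely has a nonzero product with a left eigenvector for $\mu$.

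The matrix that Zanger et al. assume to be positive definite is here $\Delta=(I-\gamma P)\Theta$. It is similar to $-B$, so their assumption implies stability. If $\Theta\succ0$, then $\Delta$ is invertible and their closed form evaluates to zero variance, whether or not the instance is stable.

### 2.2 One-Hot Kernels

A *one-hot kernel* has the form

$$
\Theta\big((y,z),(y',z')\big)=\mathbf 1\{y=y'\}K(z,z')+K_0(z,z'),\qquad K\succ0,\quad K_0\succeq0. \tag{3}
$$

We call $K$ the *policy kernel*.

Our main example is a fully connected network whose input concatenates the one-hot vector of $(s,a)$ with the *table encoding* of a deterministic policy,

$$
z=|\mathcal S|^{-1/2}\big(\mathbf 1\{\pi_z(s)=a\}\big)_{s,a}.
$$

Thus $\langle z,z'\rangle$ is the fraction of states on which two policies agree. All inputs have squared norm $2$, and we scale the first layer independently of the input dimension.

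Suppose the network has at least one hidden layer and a non-polynomial Lipschitz activation. Expanding the activation in Hermite polynomials, layer by layer, gives (Daniely et al., 2016; Jacot et al., 2018)

$$
\Theta=F\big(\mathbf 1\{y=y'\}+\langle z,z'\rangle\big),\qquad F(t)=\sum_{j\ge0}F_jt^j. \tag{4}
$$

Here $F_j\ge0$, infinitely many $F_j$ are positive, and $F(2)<\infty$. The kernel $\kappa$ has the same form with another such series. We call this model a *wide network*, and use no other property of it.

A wide network has $K(z,z')=k(\langle z,z'\rangle)$, where $k(t)=F(1+t)-F(t)$. All Taylor coefficients $k_i=\sum_{j>i}\binom jiF_j$ of $k$ are positive. Entrywise powers of the Gram matrix of distinct policies are positive semidefinite and tend to $I$. Therefore $K\succ0$, so (3) holds, and likewise $\kappa\succ0$. Moreover $\Theta(x,x)=F(2)$ for every $x$, so all gradient norms are equal.

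## 3 Generalization Across Policies

We let a matrix indexed by $\mathcal Z$ act on the last argument of a function. For deterministic instances we also use functions of states, with

$$
(\mathcal Pv)(s,z)=v\big(\tau(s,\pi_z(s)),z\big),\qquad C_K=-K(I-\gamma\mathcal P).
$$

Our starting point is that only the policy kernel matters for stability.

**Proposition 1.** *Consider a one-hot kernel and complete data.*

1. *The matrices $B$ and $-K(I-\gamma P)$ have the same eigenvalues in the closed right half-plane.*
2. *Every instance with a single policy is stable.*
3. *A deterministic instance is unstable whenever $C_K$ is unstable.*

The proof is in Appendix A.1. For $\operatorname{Re}\mu\ge0$, the eigenvalue equation of $-K(I-\gamma P)$ can be written as

$$
f=\gamma\,T_\mu Pf,\qquad T_\mu=K(K+\mu I)^{-1}. \tag{5}
$$

The same holds for $C_K$ with $\mathcal P$ in place of $P$. The backup $P$ does not increase the maximum norm, and the filter $T_\mu$ does not increase the Euclidean norm over policies. Their composition can nevertheless be expansive.

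### 3.1 Building Intuition on a Tree

Consider a state at which the policies split into $A$ groups, one for each action. Suppose the error at each successor is concentrated on the group that moves there. The backup collects all $A$ pieces. The largest error stays the same, but the Euclidean norm grows by $\sqrt A$. Over $L$ levels of a tree, it grows by $A^{L/2}$.

If policies are learned separately, the process ends there, with the error spread over all of them. Generalization can concentrate it again. We construct a small group of policies whose features return the spread-out error at the root to each leaf in concentrated form, losing only a factor of order $L$. One circuit then multiplies the error by at least $\gamma^{L+1}A^{L/2}/(4L)$. This exceeds one for large $L$ whenever $\gamma^2A>1$.

## 4 When Can Value Uncertainties Be Universal?

Our main result shows that the tree is asymptotically the worst case, and that every wide network is exposed to it.

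**Theorem 1.** *Let $A\ge2$ and assume complete data.*

1. *If $\gamma\le1/\sqrt A$, then every instance with $A$ actions is stable for every one-hot kernel. The MDP and the policies may be stochastic.*
2. *If $\gamma>1/\sqrt A$, then every wide network is unstable on some deterministic instance with $A$ actions and distinct, table-encoded policies.*

The proof is in Appendix A.2. In part 2, no data are missing, gradient norms are equal, and the same network converges on each policy separately. The reported uncertainty still grows exponentially by (2).

Theorem 1 fixes the number of actions and lets the set of policies vary. We can instead fix the policy kernel. Let $|T|$ denote the entrywise modulus of a matrix and $\rho$ the spectral radius, and set

$$
R(K)=\sup_{\operatorname{Re}\mu>0}\rho\big(|K(K+\mu I)^{-1}|\big).
$$

**Theorem 2.** *Fix a one-hot kernel with policy kernel $K$ on $m$ encodings, and assume complete data. If $\gamma R(K)<1$, then every MDP and every assignment of policies to the encodings is stable. If $\gamma R(K)>1$, then some deterministic MDP with $m$ actions is unstable when encoding $z$ is assigned the policy that always plays action $z$.*

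**Corollary 1.** *For $K\succ0$, the critical discount $1/R(K)$ equals one if and only if $K$ is diagonal. For $K=\left(\begin{smallmatrix}1&0.8\\0.8&1\end{smallmatrix}\right)$ it is less than $0.9$.*

Both are proved in Appendix A.3. Thus two policies and two actions can suffice for divergence at the discount used in the experiments of Zanger et al. (2025).

Convergence does not by itself remove the effect. Consider a *two-stream model* $u(s,a,z)=\langle\theta_{s,a},\psi_z\rangle$, in the spirit of Schaul et al. (2015). The policy embedding $\psi$ is fixed, and the vectors $\theta_{s,a}$ are trained from independent standard Gaussians. This finite model has exactly linear dynamics, with $\Theta=\kappa=\mathbf 1\{y=y'\}G(z,z')$. The Gram matrix $G(z,z')=\langle\psi_z,\psi_{z'}\rangle$ is nonzero but may be singular.

Take a deterministic instance with layers $0,\dots,H$, in which each layer leads to the next. Let the data be complete on layers $0,\dots,H-1$ and absent on layer $H$. Training on policy $z$ alone gives the converged variance $\gamma^{2H}G(z,z)$ on layer $0$. We measure the effect of joint training by

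$$
\mathcal I=\max_{y\text{ in layer }0}\ \frac{\sum_z\sigma_\infty^2(y,z)}{\gamma^{2H}\operatorname{tr}G}.
$$

**Theorem 3.** *In this layered two-stream setting, training converges for every $\gamma\in(0,1)$, and $\mathcal I\le A^H$. For all $A,H\ge2$, there is an instance and an embedding with*

$$
\mathcal I\ge A^{H-O(\sqrt{H\log H})},
$$

*where the implied constant is absolute.*

The proof is in Appendix A.4. When $\gamma^2A>1$, the worst-case uncertainty caused by a gap in the data therefore *increases* exponentially with the distance to that gap.

## 5 Training on All Policies

The preceding constructions choose their training policies carefully. One might expect the instability to average out if the model is trained on every policy. We show that this need not happen.

The *ring* has states $\mathbb Z_S$ and three actions. Actions 1 and 2 move from $s$ to $s+1$, and action 3 moves to $s-1$.

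**Theorem 4.** *Fix a wide network and $\gamma\in[0.96,1)$. For all sufficiently large $S$, the ring with complete data for all $3^S$ deterministic, table-encoded policies is unstable.*

The proof is in Appendix A.5. It rests on a separation of time scales. The network learns the average over policies quickly, the effect of each individual action more slowly, and interactions between actions more slowly still. On the middle time scale it behaves like a model that is additive in the policy table. We solve that model explicitly, find a growing wave around the ring, and show that the wave persists in the full system.

## 6 Related Work

Divergence of off-policy TD with function approximation goes back to Baird (1995) and Tsitsiklis and Van Roy (1997). Gordon (1995) linked the stability of fitted value iteration to non-expansion in the maximum norm. Ghosh and Bellemare (2020) study stable representations through the spectrum of the TD matrix, and Wang et al. (2021) prove exponential error amplification in offline evaluation with linear features. A universal value function is an ordinary value function on $\mathcal S\times\mathcal Z$, so our examples formally belong to this family. What distinguishes Theorems 1 and 4 is that the network is given rather than designed, the data are uniform, and each policy is stable on its own.

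The closest kernel analysis is that of Achiam et al. (2019). They give a sufficient diagonal-dominance condition on the NTK and identify excessive generalization as a failure mode. Theorem 2 gives the exact boundary for generalization across policies. Its criterion resembles the spectral-radius test for robust stability of Khammash and Pearson (1991). The quantity $\gamma^2A$ also arises in stability conditions for linear Q-learning (Melo et al., 2008; Chen et al., 2022), and the short proof of Theorem 1(1) uses a similar sum of squares over actions. Our main contribution there is the matching construction. Antrobius and Zhang (2026) show that a different coupling, the rank-one term in differential TD, can destabilize a tabular method.

Conditioning on goals or policies was developed by Schaul et al. (2015), Borsa et al. (2019) and Faccio et al. (2021), among others. Wahab et al. (2026) use rewards derived from random value functions for exploration. Zanger et al. (2026) establish ensemble and Bayesian equivalences for random network distillation, where there is no bootstrapping. We know of no earlier sharp threshold for instability caused by policy conditioning.

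## 7 Limitations and Discussion

With one-hot inputs and complete data, $\gamma\le1/\sqrt A$ is exactly the range in which the converged theory of UVU needs no stability assumption. This does not contradict the results of Zanger et al. (2025) under their assumption. Their equality between expected errors and ensemble variance persists at every finite time in our examples, but both sides can grow when no data are missing.

Our results on wide networks concern the linear dynamics (1), so they do not cover feature learning or adaptive optimizers. The instances of Theorem 1(2) are very large. Theorem 4 gives no explicit bound on $S$, and we do not claim that $0.96$ is optimal. The exact threshold for training on all policies remains open.

Target networks are not a general remedy: the two-stream model on our tree diverges for every update period (Appendix A.2). Among one-hot kernels, only a diagonal policy kernel makes the flow (1) stable for all environments and discounts. Keeping both generalization and an unconditional guarantee in this class therefore requires a different update rule or a different weighting of the data.

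## Appendix A: Theoretical Results

We use Hurwitz's theorem in the following form. Suppose holomorphic functions converge uniformly on a disc to a limit that vanishes at the center but not identically. Then all but finitely many of them have a zero in the disc.

### A.1 Reduction to the Policy Kernel

*Proof of Proposition 1.* Let $\mathcal C$ be the space of functions that depend on $z$ alone. The operator $P$ is the identity on $\mathcal C$, the matrix $K$ preserves $\mathcal C$, and the $K_0$ term of (3) has range in $\mathcal C$. Hence $B$ and $-K(I-\gamma P)$ both preserve $\mathcal C$ and induce the same map on the quotient. On $\mathcal C$ they act as

$$
-(1-\gamma)\big(K+|\mathcal S|A\,K_0\big)\qquad\text{and}\qquad-(1-\gamma)K.
$$

Both are negative definite, which proves part 1.

For a single policy, $K$ is a positive scalar and $P$ is a stochastic matrix. This proves part 2.

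For part 3, let $C_Kv=\mu v$ with $v\ne0$ and $\operatorname{Re}\mu>0$. Define

$$
f(s,a,z)=v(\tau(s,a),z),\qquad\text{so that}\qquad(Pf)(s,a,z)=(\mathcal Pv)(\tau(s,a),z). \tag{6}
$$

Then $-K(I-\gamma P)f=\mu f$. If $f$ were zero, we would have $\mathcal Pv=0$ and hence $-Kv=\mu v$, which is impossible. Part 1 now applies. ∎

### A.2 The Discount Threshold

*Proof of Theorem 1(1).* If the instance is not stable, then by Proposition 1, equation (5) has a solution $f\ne0$ with $\operatorname{Re}\mu\ge0$. We have $\mu\ne0$, since $K(I-\gamma P)$ is invertible. Every eigenvalue $\nu>0$ of $K$ thus satisfies $|\nu+\mu|>\nu$, and so $\|T_\mu\|_2<1$.

Put $M=\max_y\|f(y,\cdot)\|_2$. Jensen's inequality and $\pi\le1$ give

$$
\|(Pf)(y,\cdot)\|_2^2\le\sum_{s'}p(s'|y)\sum_{a'}\|f(s',a',\cdot)\|_2^2\le AM^2. \tag{7}
$$

Therefore $M\le\gamma\sqrt A\,\|T_\mu\|_2M<M$, a contradiction. ∎

For the converse, we first build an unstable instance with freely chosen policy features. We then realize those features inside any wide network.

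**Lemma 1 (Tree).** *Let $A\ge2$, let $L\ge2$ be even, and put $D=A^L$. There is a deterministic instance with $A$ actions and at most $4D$ states, together with features $\psi_z\in\mathbb R^D$, such that the following holds. The Gram matrix $G$ is an orthogonal projection of rank $D$, and some real $v\ne0$ and $\Lambda>0$ satisfy*

$$
Gv=v,\qquad G\mathcal Pv=\Lambda v,\qquad\Lambda^{L+1}\ge\frac{A^{L/2}}{4L}.
$$

*Proof.* **States.** A state is a pair $(w,\beta)$, where $w$ is a word over $\mathcal A$ of length at most $L$ and $\beta\in\{\pm1\}$. There are at most $4D$ such pairs. If $|w|<L$, action $a$ leads to $(wa,\beta)$. Words of length $L$ are called leaves. At a leaf, action 1 leads to $(\varnothing,\beta)$ and every other action leads to $(\varnothing,-\beta)$. We index the coordinates of $\mathbb R^D$ by the leaves.

**Policies.** Let

$$
\Xi=\Big\{\xi\in\{\pm1\}^D:\ \sum_i\xi_i=\sqrt D\Big\}.
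$$

This set is nonempty because $\sqrt D$ is an integer with the same parity as $D$. For uniform $\xi\in\Xi$ and $i\ne j$, symmetry gives

$$
D=\mathbb E\Big(\sum_l\xi_l\Big)^2=D+D(D-1)\,\mathbb E[\xi_i\xi_j].
$$

Hence $\mathbb E[\xi\xi^\top]=I$. Set $\eta=1/L$ and take two kinds of policies.

- A *path policy* is indexed by a leaf $i$ and $b\in\{1,2\}$. At depth $\ell<L$ it plays the $(\ell+1)$-th letter of $i$, and at leaves it plays $b$. Its feature is $\sqrt{(1-\eta)/2}\,e_i$.
- A *return policy* is indexed by $\xi\in\Xi$ and $b\in\mathcal A$. At inner nodes it plays $b$. At leaf $i$ it plays 1 if $\xi_i=1$, and 2 otherwise. Its feature is $\sqrt{\eta/(A|\Xi|)}\,\xi$.

Then $\sum_z\psi_z\psi_z^\top=(1-\eta)I+\eta I=I$, so $G$ is an orthogonal projection of rank $D$.

**Eigenvector.** Let $\mathbf 1_w$ indicate the leaves with prefix $w$. Define

$$
c(w,\beta)=\beta\,\alpha_{|w|}\mathbf 1_w,\qquad v(s,z)=\langle\psi_z,c(s)\rangle,
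$$

with scalars $\alpha_0,\dots,\alpha_L$ to be chosen. Then $Gv=v$, and $(G\mathcal Pv)(s,z)=\langle\psi_z,c'(s)\rangle$ with

$$
c'(s)=\sum_z\psi_z\psi_z^\top\,c\big(\tau(s,\pi_z(s))\big).
$$

At an inner state $(w,\beta)$ of depth $\ell$, the path policies contribute $(1-\eta)\beta\alpha_{\ell+1}\mathbf 1_w$. The return policies contribute $(\eta/A)\beta\alpha_{\ell+1}\sum_b\mathbf 1_{wb}$. Thus

$$
c'(w,\beta)=q\,\beta\alpha_{\ell+1}\mathbf 1_w,\qquad q=1-\eta+\eta/A.
$$

At a leaf state $(i,\beta)$, the path policies with $b=1$ and $b=2$ cancel. The return policies give

$$
c'(i,\beta)=\eta\beta\alpha_0\,\mathbb E\Big[\xi\,\xi_i\sum_j\xi_j\Big]=\eta\sqrt D\,\beta\alpha_0\,e_i.
$$

Choose $\Lambda>0$ with $\Lambda^{L+1}=\eta\sqrt D\,q^L$, and put $\alpha_\ell=(\Lambda/q)^\ell$. Then $c'=\Lambda c$. The bound on $\Lambda$ follows from $q^L\ge(1-1/L)^L\ge1/4$. ∎

**Lemma 2 (Realization).** *Consider a deterministic instance with $A\ge2$ actions, possibly with repeated policies, and features $\psi_z\in\mathbb R^D$ with Gram matrix $G$. If $C_G$ is unstable, then every wide network is unstable on some deterministic instance with the same $A$ and $\gamma$ and with distinct, table-encoded policies.*

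*Proof.* Call the given states the core. Replace each policy $z$ by $2r$ copies $(z,\iota,j)$, with $\iota\in\{\pm1\}$ and $1\le j\le r$. All copies act as $\pi_z$ on the core.

Add $n$ absorbing states, and choose the actions on each of them independently as follows. Draw a uniform $\zeta\in\{\pm1\}^D$. Given $\zeta$, each copy independently picks actions 1 and 2 with probabilities

$$
\frac1A+\delta\iota\langle\psi_z,\zeta\rangle\qquad\text{and}\qquad\frac1A-\delta\iota\langle\psi_z,\zeta\rangle,
$$

and every other action with probability $1/A$. These are valid probabilities for small $\delta>0$. Two different copies agree with probability $1/A+2\delta^2\iota\iota'G(z,z')$, which lies in $(0,1)$ for small $\delta$.

Fix $\delta$ and $r$, and let $n\to\infty$. By the law of large numbers, the agreement fractions converge almost surely to these probabilities. The policies are therefore eventually distinct. Their policy kernel converges to a matrix $K^\infty$ with diagonal entries $k(1)$ and off-diagonal entries $k(1/A+2\delta^2\iota\iota'G(z,z'))$.

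On the core, consider functions of the form $\tilde v(s,(z,\iota,j))=\iota\,v(s,z)$. The backup preserves this space and acts on $v$ as the original $\mathcal P$. The matrix $K^\infty$ also preserves it, and acts on $v$ as $rG^\delta+E^\delta$, where

$$
G^\delta(z,z')=k\big(\tfrac1A+2\delta^2G(z,z')\big)-k\big(\tfrac1A-2\delta^2G(z,z')\big)
$$

and $E^\delta$ is diagonal with entries $k(1)-k(1/A+2\delta^2G(z,z))$. As $\delta\to0$,

$$
G^\delta/\delta^2\longrightarrow4k'(1/A)\,G,\qquad k'(1/A)>0.
$$

Instability is an open condition and is preserved by positive scaling. We may therefore choose the parameters in order:

1. Choose $\delta$ so small that $C_{G^\delta}$ is unstable.
2. Choose $r$ so large that $C_{G^\delta+E^\delta/r}$ is unstable. Then $C_{K^\infty}$ is unstable on the core.
3. Choose $n$ and a realization for which the policies are distinct and the actual $C_K$ is unstable on the core. This is possible because the core block has a dimension independent of $n$.

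There are no transitions between the core and the added states, so an eigenvector on the core extends by zero. Proposition 1(3) completes the proof. ∎

*Proof of Theorem 1(2).* The lower bound on $\Lambda$ in Lemma 1 tends to $\sqrt A$ as $L\to\infty$. Choose $L$ with $\gamma\Lambda>1$. Then $C_Gv=(\gamma\Lambda-1)v$, and Lemma 2 applies. ∎

**Remark on target networks.** Train the two-stream model of Lemma 1 with bootstrap targets frozen for periods of length $t_0>0$. Since $G$ is a projection, one period maps $\epsilon$ to $\epsilon+(1-e^{-t_0})(\gamma GP-I)\epsilon$. By (6), this map has the eigenvalue $1+(1-e^{-t_0})(\gamma\Lambda-1)$. It exceeds one for every $t_0$ when $\gamma\Lambda>1$.

### A.3 The Critical Discount of a Policy Kernel

*Proof of Theorem 2.* Suppose (5) holds with $f\ne0$ and $\operatorname{Re}\mu\ge0$. Put $c_z=\max_y|f(y,z)|$. Since $|(Pf)(y,z)|\le c_z$, we have $c\le\gamma|T_\mu|c$ entrywise. Iterating this inequality shows that $\gamma\rho(|T_\mu|)\ge1$. By continuity in $\mu$, it follows that $\gamma R(K)\ge1$. With Proposition 1, this proves the first claim.

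Now let $\gamma R(K)>1$. Since $T_\mu\to0$ as $\operatorname{Re}\mu\to\infty$, there is $\mu_0$ with $\operatorname{Re}\mu_0>0$ and $\gamma\rho(|T_{\mu_0}|)=1$. Choose a matrix $U$ with entries of modulus one such that $T_{\mu_0}\circ U=|T_{\mu_0}|$, where $\circ$ is the entrywise product. The function

$$
\mu\longmapsto\det\big(I-\gamma\,T_\mu\circ U\big)
$$

is holomorphic on the right half-plane and tends to one at infinity. By the Perron–Frobenius theorem it vanishes at $\mu_0$.

By Hurwitz's theorem, we can replace the entries of $U$ by $N$-th roots of unity, for some large $N$, and retain a zero $\mu$ with $\operatorname{Re}\mu>0$. For this $U$ and $\mu$, take $c\ne0$ with $c=\gamma(T_\mu\circ U)c$.

Let the states be pairs $(i,\omega)$ with $i\in\mathcal Z$ and $\omega^N=1$. Action $z$ leads from $(i,\omega)$ to $(z,\omega U_{iz})$, and policy $z$ always plays action $z$. Define

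$$
v((i,\omega),z)=\gamma\omega\sum_{z'}(T_\mu)_{zz'}U_{iz'}c_{z'}.
$$

Then $v((z,\omega),z)=\omega c_z$, so $v\ne0$ and $(\mathcal Pv)((i,\omega),z)=\omega U_{iz}c_z$. Hence $v=\gamma T_\mu\mathcal Pv$, that is, $C_Kv=\mu v$. Proposition 1(3) gives instability. ∎

*Proof of Corollary 1.* For diagonal $K$, the entries of $T_\mu$ have modulus at most one and $T_\mu\to I$ as $\mu\to0$. Thus $R(K)=1$.

Otherwise, let $E\ne0$ be the off-diagonal part of $|K^{-1}|$. As $t\downarrow0$,

$$
T_{it}=I-itK^{-1}+O(t^2),\qquad|T_{it}|=I+tE+O(t^2).
$$

The matrices $|T_{it}|$ and $E$ are symmetric and nonnegative, so $\rho(|T_{it}|)=1+t\rho(E)+O(t^2)>1$ for small $t$. By continuity, $R(K)>1$.

For the stated two-policy kernel and $\mu=0.15i$,

$$
T_\mu=\frac1{0.3375+0.3i}\begin{pmatrix}0.36+0.15i&0.12i\\0.12i&0.36+0.15i\end{pmatrix}.
$$

Therefore $R(K)\ge(0.39+0.12)/0.452>1.12>1/0.9$. ∎

### A.4 Inflation of Converged Uncertainties

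*Proof of Theorem 3.* Let $\Pi$ be the orthogonal projection onto the range of $G$. Every vector $\epsilon_t(y,\cdot)$ lies in this range. It is constant in time on layer $H$, and on earlier layers it satisfies

$$
\dot\epsilon_t(y,\cdot)=-G\big(\epsilon_t-\gamma P\epsilon_t\big)(y,\cdot).
$$

The matrix $G$ is positive definite on its range. Backward induction over the layers therefore gives convergence, with

$$
\epsilon_\infty(y,\cdot)=\gamma\Pi(P\epsilon_\infty)(y,\cdot). \tag{8}
$$

On layer $H$, we have $\frac12\mathbb E\|\epsilon_\infty(y,\cdot)\|_2^2=\operatorname{tr}G$. Taking expectations in the first inequality of (7) shows that the maximum of this quantity over a layer grows by at most $\gamma^2A$ per step backward. Hence $\mathcal I\le A^H$.

For the lower bound, let each layer be a copy of the state space of Lemma 1. Direct its transitions into the next layer, and keep its policies and features. Then $\Pi=G$, and $\epsilon_0/\sqrt2$ on layer $H$ is a standard Gaussian on the space $\mathcal V=\{f:Gf=f\}$.

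By (8), the error on layer $0$ is the image of the error on layer $H$ under $(\gamma GP)^H$. By Lemma 1 and (6), the restriction of $GP$ to $\mathcal V$ has eigenvalue $\Lambda$. Thus

$$
\sum_{y\text{ in layer }0}\ \sum_z\sigma_\infty^2(y,z)=\big\|(\gamma GP)^H|_{\mathcal V}\big\|_F^2\ge(\gamma\Lambda)^{2H}.
$$

A layer has at most $4AD$ state-action pairs, and $\operatorname{tr}G=D$. So $\mathcal I\ge\Lambda^{2H}/(4AD^2)$, which gives

$$
\log_A\mathcal I\ge H-\frac{H\big(1+2\log_2(4L)\big)}{L+1}-2L-3.
$$

Choosing an even $L$ of order $\sqrt{H\log H}$ proves the claim. ∎

### A.5 Divergence on the Ring

*Proof of Theorem 4.* By Proposition 1(3), it suffices to show that $C_K$ is unstable.

**Step 1: Separation of time scales.** Identify the policies with $\mathbb Z_3^S$. The entry $K(z,z')$ depends only on the number of zero coordinates of $z-z'$. Hence the characters of this group are eigenvectors of $K$. By symmetry, a character that is nontrivial in exactly $d$ coordinates has an eigenvalue $3^S\nu_d>0$ depending only on $d$. Taking the trace gives

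$$
\sum_{d=0}^S\binom Sd2^d\,\nu_d=k(1).
$$

Thus $\nu_1=O(1/S)$ and $\max_{d\ge2}\nu_d=O(1/S^2)$. Every term in the power series of $k$ is a positive semidefinite kernel. The constant and linear terms give $\nu_0\ge k_0$ and $\nu_1\ge k_1/(3S)$.

We seek an eigenvalue of $C_K$ of the form $3^S\nu_1\mu$. The corresponding filter $T$ in (5) acts on degree $d$ as $\nu_d/(\nu_d+\nu_1\mu)$. Writing $\Pi_d$ for the orthogonal projection onto degree $d$, we obtain

$$
T=T^\circ+O(1/S),\qquad T^\circ=\Pi_0+\frac{\Pi_1}{1+\mu}. \tag{9}
$$

This holds in operator norm, uniformly for $\mu$ in compact subsets of the open right half-plane.

**Step 2: An invariant subspace.** Let $\chi_j=1$ if the policy moves forward at state $j$, and $\chi_j=-2$ otherwise. Under the uniform distribution on policies, the $\chi_j$ are independent with mean zero and variance two. They satisfy $\chi_j^2=2-\chi_j$, and a product of $d$ distinct $\chi_j$ has degree $d$. The backup is

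$$
(\mathcal Pv)(s)=\frac{2v(s+1)+v(s-1)}3+\chi_s\,\frac{v(s+1)-v(s-1)}3. \tag{10}
$$

Fix $\omega$ with $\omega^S=1$. Let $V$ consist of the functions of $s$ and $(\chi_j)_j$ that are multiplied by $\omega$ when both the state and the policy are rotated forward by one step. We give $V$ the mean-square norm. It is invariant under $\mathcal P$, $K$ and every $\Pi_d$. Since $|(\mathcal Pv)(s)|^2\le|v(s+1)|^2+|v(s-1)|^2$, we have $\|\mathcal P\|\le\sqrt2$.

The elements of $V$ of degree at most one are

$$
v(s)=c\,\omega^s+\sum_j\omega^j\,l(s-j)\,\chi_j,\qquad\|v\|^2=|c|^2+2\|l\|_2^2.
$$

By (10), the operator $(\Pi_0+\Pi_1)\mathcal P$ maps $(c,l)$ to

$$
c'=\frac{2\omega+\bar\omega}3\,c+\frac23\big(l(1)-l(-1)\big),\qquad l'=Wl+\frac{\omega-\bar\omega}3\,c\,e_0, \tag{11}
$$

where

$$
(Wl)(j)=\frac{2l(j+1)+l(j-1)}3\quad(j\ne0),\qquad(Wl)(0)=\frac{l(1)+2l(-1)}3.
$$

The matrix $W$ is stochastic and connects only neighboring states. So $W^n$ has row sums one and column sums at most $2n+1$, which gives $\|W^n\|_2\le\sqrt{2n+1}$.

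Put $\lambda=(1+\mu)/\gamma$. For $\operatorname{Re}\mu>0$ we have $|\lambda|>1/\gamma$, so the Neumann series bounds $\|(I-W/\lambda)^{-1}\|_2$ independently of $S$.

**Step 3: Reduction to a scalar equation.** Split $V$ into its one-dimensional part of degree zero and the orthogonal complement. With respect to degrees one and at least two, the complementary block of $I-\gamma T^\circ\mathcal P$ is

$$
\begin{pmatrix}I-W/\lambda&-\Pi_1\mathcal P\Pi_{\ge2}/\lambda\\0&I\end{pmatrix}.
$$

Its inverse is bounded independently of $S$. By (9), the same is true of the corresponding block of $I-\gamma T\mathcal P$, for large $S$ and $\mu$ in a fixed compact subset of the open right half-plane.

The operator $I-\gamma T\mathcal P$ is then singular on $V$ exactly when its scalar Schur complement $\Phi_S(\mu)$ vanishes. This function is holomorphic. By (9) and (11),

$$
\Phi_S(\mu)=1-\gamma\Big[\frac{2\omega+\bar\omega}3+\frac29(\omega-\bar\omega)\big(\Gamma(1)-\Gamma(-1)\big)\Big]+O(1/S), \tag{12}
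$$

where $\Gamma=(\lambda-W)^{-1}e_0$.

Now put $b=1-\gamma^2$ and $\omega_*=\gamma+i\sqrt b$, and choose $S$-th roots of unity $\omega=\omega_S\to\omega_*$. Each fixed term in the Neumann series of $\Gamma(\pm1)$ agrees, for large $S$, with its counterpart on $\mathbb Z$. The tails are uniformly geometric. Hence $\Gamma(\pm1)$ converge uniformly to the values of the unique bounded solution of $(\lambda-W)\Gamma=e_0$ on $\mathbb Z$.

To find this solution, consider

$$
2h^2-3\lambda h+1=0. \tag{13}
$$

For $|\lambda|>1$, Rouché's theorem gives exactly one root with $|h|<1/2$. The product of the roots is $1/2$, so the other has modulus greater than one. With $h$ the small root, substitution verifies that

$$
\Gamma(j)=h^j\,\Gamma(0),\qquad\Gamma(-j)=(2h)^j\,\Gamma(0)\quad(j\ge0),\qquad\Gamma(0)=\frac{3h}{1-3h^2}.
$$

Write $a=1-\gamma\omega_*$. Inserting these values into (12) shows that $\Phi_S$ converges locally uniformly on $\operatorname{Re}\mu>0$ to

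$$
\Phi(\mu)=\frac{(2a+\bar a)-h^2(8a+\bar a)}{3(1-3h^2)}.
$$

This limit is not identically zero, because it tends to $(2a+\bar a)/3\ne0$ as $\mu\to\infty$.

**Step 4: A zero in the right half-plane.** We have $a=-i\sqrt b\,\omega_*$, and so $\bar a/a=-\bar\omega_*^2$. Define $h$ and $\lambda$ by

$$
h^2=\frac{2-\bar\omega_*^2}{8-\bar\omega_*^2},\qquad\lambda=\frac{1+2h^2}{3h},
$$

choosing the sign of $h$ so that $\operatorname{Re}\lambda\ge0$. Then (13) holds and the numerator of $\Phi$ vanishes. A direct computation gives

$$
\lambda^2=1+\frac2{16\omega_*^2+\bar\omega_*^2-10},\qquad\operatorname{Re}(\lambda^2)=1+\frac{2(7-34b)}{49+424b+256b^2}.
$$

The inequality $\operatorname{Re}(\lambda^2)>1/(1-b)=\gamma^{-2}$ is equivalent to

$$
131b+356b^2+256b^3<14.
$$

For $\gamma\ge0.96$ we have $b<0.08$, and the left side is below $13$. Therefore $\operatorname{Re}\lambda\ge\sqrt{\operatorname{Re}(\lambda^2)}>1/\gamma$, so $\mu_*=\gamma\lambda-1$ has positive real part. Moreover $|h|^2\le3/7<1$, so $h$ is indeed the small root of (13). Hence $\Phi(\mu_*)=0$.

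By Hurwitz's theorem, for all large $S$ the function $\Phi_S$ has a zero $\mu_S$ with positive real part. Thus $v=\gamma T\mathcal Pv$ for some $v\ne0$, and $3^S\nu_1\mu_S$ is an eigenvalue of $C_K$ in the open right half-plane. ∎
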